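\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Opt}{\mathrm{Opt}}

\begin{document}
\title{Relative Errors Saturate in Hadamard Products of Real Correlation
Matrices, with an Application to One-shot Kernel PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In feature-distributed kernel PCA, a fusion center multiplies $J$ approximate
local kernel matrices entry by entry, and the known error bounds grow with $J$.
This letter asks whether the local errors have to accumulate. We prove that if
the factors and their approximations are real $n\times n$ correlation matrices,
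then a relative spectral error (Thompson distance) of $\eta$ in every factor
causes an error of at most $32(n-1)\eta$ in the product, for every $J$. The
worst-case amplification is $\Theta(\min\{J,n\})$. For complex correlation
matrices with $J\ge 2n$ it is instead $\Theta(\sqrt{nJ})$. For PCA with $D$
components, only principal submatrices of order $D+1$ matter. This gives a
one-shot algorithm for any product of real unit-diagonal kernels, with
reconstruction error within a factor $1+\epsilon$ of the optimum. On $T$
samples, each agent sends $\mathcal O(D^3\epsilon^{-2}\log T)$ numbers per
sample, however many agents there are. The center solves semidefinite programs
of size $T^{\mathcal O(D)}$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{K}{ernel} principal component analysis (KPCA) \cite{ssm} extracts
nonlinear features from a data matrix $X\in\RR^{M\times T}$. With a feature map
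$\phi$ and the kernel matrix $K=\phi(X)^\top\phi(X)$, it solves
\begin{equation}\label{eq:kpca}
\min_{V\in\RR^{T\times D},\ V^\top V=I}\ \Err(V),\qquad
\Err(V)=\|\phi(X)(I-VV^\top)\|_F^2=\tr\big((I-VV^\top)K\big).
\end{equation}
The minimum is $\Opt=\sum_{i>D}\lambda_i$, where
$\lambda_1\ge\dots\ge\lambda_T$ are the eigenvalues of $K$.

The data may be split among agents by samples (the horizontal regime) or by
features (the vertical regime). For KPCA in the first regime see, e.g.,
\cite{balcan}, and for the second see \cite{he,cheung}. He, Lv, Yang and Huang
\cite{he} use the fact that an RBF kernel matrix is the Hadamard product of the
$J$ local ones. In their one-shot algorithm, DKPCA, agent $j$ sends a truncated
eigendecomposition $\hat K^{(j)}$ of its matrix $K^{(j)}$, and the center
estimates
\begin{equation}\label{eq:fusion}
K=K^{(1)}\circ\dots\circ K^{(J)}\qquad\text{by}\qquad
\hat K=\hat K^{(1)}\circ\dots\circ\hat K^{(J)}.
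\end{equation}
They bound the eigenspace error by
$J\sqrt T\max_j\lambda^{(j)}_{D+1}/(\lambda_D-\lambda_{D+1})$. In their
experiments the error hardly changes with $J$, which they attribute to the
faster decay of the local spectra. This suggests a question about the fusion
rule (\ref{eq:fusion}) itself. \emph{If the accuracy of each agent stays fixed,
must the error of the product grow with the number of agents?}

The available estimates all grow. By the Schur product theorem, a relative
error in one factor passes to the product without amplification; see
\cite{bouhsine} for a recent use with kernels. Applied $J$ times, this bounds
the total error by the sum of the $J$ local errors, and we know of no better
general bound. Sketches of tensor products also pay for the number of factors,
polynomially in \cite{ahle} and exponentially in \cite{beretta}. Recent
refinements of Schur's theorem \cite{vybiral,khare,hlxy,luoyang} give lower
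bounds for one Hadamard product and do not compare two nearby products.

In this letter we show that, for real matrices with unit diagonal, relative
errors stop accumulating. Up to a constant factor, the worst-case error of an
$n\times n$ product is the sum of the $\lfloor n/2\rfloor$ largest local errors
(Theorem~\ref{th:main}). The matrices may be singular, and the errors may be
chosen adversarially. Neither realness nor the condition on the diagonal can be
dropped. For KPCA, the order $n$ can be replaced by $\mathcal O(D)$, which gives
bounds with no factor of $J$ or $T$ (Theorem~\ref{th:pca}). These lead to a
one-shot algorithm whose messages do not grow with $J$. The local kernels need
only be real with unit diagonal, so different agents may use RBF kernels,
normalized string kernels or normalized graph kernels.

\section{Hadamard fusion of local kernels}

\subsection{Preliminaries and Notations}

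A \emph{correlation matrix} is a positive semidefinite (PSD) matrix with unit
diagonal. We write $[J]=\{1,\dots,J\}$, $\one$ for the all-ones vector, and
$\preceq$ for the Loewner order. The notation $\pm E\preceq C$ means
$-C\preceq E\preceq C$. The Schur product theorem says that $A\preceq B$ implies
$A\circ W\preceq B\circ W$ for every PSD matrix $W$.

Relative error is measured by the Thompson distance
\[
d(A,B)=\inf\{\eta>0:\ e^{-\eta}A\preceq B\preceq e^{\eta}A\}.
\]
It obeys the triangle inequality and is finite only if $A$ and $B$ are PSD. We
write $d_n(A,B)$ for the largest distance between corresponding principal
submatrices of order at most $n$. Thus $d_n$ compares $c^\top Ac$ with
$c^\top Bc$ only for vectors $c$ with at most $n$ nonzero entries. The classical
estimate mentioned above is
\begin{equation}\label{eq:schur}
d(A_1\circ\dots\circ A_J,\ B_1\circ\dots\circ B_J)\le\sum\nolimits_j d(A_j,B_j).
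\end{equation}

In the distributed problem, agent $j$ holds a real $T\times T$ correlation
matrix $K^{(j)}$, the global matrix $K$ is their Hadamard product, and
$1\le D<T$. As in \cite{he}, $K$ is not centered and communication is counted in
real numbers.

\subsection{Distributed algorithm for product kernels}

Algorithm~\ref{alg} keeps the fusion rule (\ref{eq:fusion}) and changes the
local estimators. Each agent sends a Gaussian sketch, which is accurate on
sparse vectors but distorts the diagonal. The center restores the diagonal
exactly while keeping that accuracy. It can always do so, because the unknown
matrix $K^{(j)}$ is a feasible point in Step 2.

\begin{algorithm}[h]
\caption{One-shot KPCA for a product of real unit-diagonal kernels, with
accuracy $\epsilon\in(0,1]$ and $\eta=\log(1+\epsilon)/(64D)$.}\label{alg}
\begin{algorithmic}[1]
\State Agent $j$ factors $K^{(j)}=\Phi_j^\top\Phi_j$ with
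$\Phi_j\in\RR^{T\times T}$. It draws $G_j\in\RR^{m\times T}$ with independent
$N(0,1/m)$ entries until $Y_j=G_j\Phi_j$ satisfies
$d_{D+1}(Y_j^\top Y_j,K^{(j)})\le\eta/2$. It then sends $Y_j$.
\State For each $j$, the center finds any real symmetric $\hat K^{(j)}$ with
unit diagonal and $d_{D+1}(\hat K^{(j)},Y_j^\top Y_j)\le\eta/2$.
\State The center forms $\hat K$ by (\ref{eq:fusion}) and returns orthonormal
eigenvectors $\hat V$ for its $D$ largest eigenvalues.
\end{algorithmic}
\end{algorithm}

\textbf{Approximation Analysis.}
The tolerance $\eta$ in Algorithm~\ref{alg} does not depend on $J$. The reason
is the following inequality, which is our main result.

\begin{theorem}\label{th:main}
Let $n\ge2$, $\eta_1\ge\dots\ge\eta_J\ge0$ and $r=\min\{J,\lfloor n/2\rfloor\}$.
Let $A_j,B_j$ be real $n\times n$ correlation matrices with
$d(A_j,B_j)\le\eta_j$. Then $A=A_1\circ\dots\circ A_J$ and
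$B=B_1\circ\dots\circ B_J$ satisfy
\begin{align}
d(A,B)&\le 32(n-1)\,\eta_1,\label{eq:main}\\
d(A,B)&\le 65(\eta_1+\dots+\eta_r).\label{eq:top}
\end{align}
Conversely, for all $n$, $J$ and $(\eta_j)$ there are such matrices with
$d(A,B)\ge\eta_1+\dots+\eta_r$.
\end{theorem}

By diagonal scaling, the theorem also applies to real PSD pairs $A_j,B_j$ that
share a positive diagonal. It has a consequence outside kernel methods as well.
Consider any number of independent symmetric random variables $X_j$ in an
abelian group of order $n$. If each law is replaced by a symmetric law that is
pointwise within a factor $e^{\pm\eta}$ of it, then the law of the sum changes
pointwise by a factor within $e^{\pm32(n-1)\eta}$. To see this, apply
(\ref{eq:main}) to the matrices $\EE[\chi(X_j)\overline{\chi'(X_j)}]$ indexed by
the characters. They are real, have common eigenvectors, and have eigenvalues
$n\Pr(X_j=g)$.

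For KPCA, the factor $n$ is governed by the number of components.

\begin{theorem}\label{th:pca}
Let $K^{(j)}$ be real $T\times T$ correlation matrices, and let $\hat K^{(j)}$
be real symmetric matrices with unit diagonal. Let $V$ and $\hat V$ hold the $D$
leading eigenvectors of the products $K$ and $\hat K$ in (\ref{eq:fusion}).

(a) If $d_{D+1}(K^{(j)},\hat K^{(j)})\le\eta$ for all $j$, then
$\Err(\hat V)\le e^{64D\eta}\,\Opt$.

(b) Suppose $d_{6D}(K^{(j)},\hat K^{(j)})\le\eta$ for all $j$, and put
$\zeta=e^{192D\eta}-1$ and $\tau=\Opt/D$. Then
\begin{equation}\label{eq:spec}
\pm(\hat K-K)\preceq\zeta\,(K+\tau I).
\end{equation}
If moreover $\lambda_D>\lambda_{D+1}$, the principal angles between the two
eigenspaces satisfy
\begin{equation}\label{eq:sin}
\|\sin\Theta(V,\hat V)\|_F\le
\frac{3\zeta\sqrt D\,(\lambda_D+\tau)}{\lambda_D-\lambda_{D+1}}.
\end{equation}
\end{theorem}

All proofs are in the supplemental materials. The proof of
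Theorem~\ref{th:main} has two parts. First we fix one sample as a pivot and
bound the derivative of the product in terms of the Schur complements of the
factors at that pivot. Here a real perturbation with zero diagonal has a special
property: its linear part equals a quadratic form. Then we reveal the factors in
random order and move to a new pivot whenever a Schur complement is used. Each
move eliminates a sample, so at most $n-1$ moves occur.

\textbf{Communication and Computation cost.}
Theorem~\ref{th:pca}(a) determines the size of the sketches.

\begin{corollary}\label{cor}
There is $m=\mathcal O(D^3\epsilon^{-2}\log T)$ for which each draw in Step 1 of
Algorithm~\ref{alg} succeeds with probability at least $1/2$. Each agent sends
$mT$ numbers, and the output always satisfies
$\Err(\hat V)\le(1+\epsilon)\Opt$.
\end{corollary}

Table~\ref{tab} compares this with DKPCA and with the recursive sketch of
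\cite[Thms.~2 and 3]{ahle}, which can be run in one round by placing the agents
at the leaves of its tree. Our gain is in communication when $J$ is large, and
it costs computation. Steps 1 and 2 involve $\binom{T}{D+1}$ pairs of linear
matrix inequalities per agent, which is polynomial in $T$ only for fixed $D$. We
do not claim that the power $D^3$ is optimal.

\begin{table}[h]
\centering
\caption{One-shot methods for product kernels. Here
$s=\tr\big(K(K+\lambda I)^{-1}\big)$.}\label{tab}
\begin{tabular}{|l|c|l|}\hline
 & Numbers per agent & Accuracy\\\hline
DKPCA \cite{he}, local rank $D'$ & $\mathcal O(D'T)$ &
$\Err/\Opt$ can approach $(T-2)/(D'+1)$ (Prop.~\ref{pr:trunc})\\\hline
Recursive sketch \cite{ahle} &
$\tilde{\mathcal O}(\min\{Js^2,J^4s\}\,\epsilon^{-2}T)$ &
$K+\lambda I$ within $1\pm\epsilon$, with high probability\\\hline
Algorithm~\ref{alg} & $\mathcal O(D^3\epsilon^{-2}\,T\log T)$ &
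$\Err\le(1+\epsilon)\Opt$\\\hline
\end{tabular}
\end{table}

\section{Examples}

Since the results are worst-case statements, we test them on explicit families
rather than by simulation.

\textbf{Amplification for RBF Kernels.}
The factor $n-1$ in (\ref{eq:main}) is already needed for the kernels studied in
\cite{he}.

\begin{proposition}\label{pr:rbf}
Inequality (\ref{eq:main}) fails if $32(n-1)$ is replaced by a number smaller
than $n-1$, even when $A_j$ and $B_j$ are RBF kernel matrices of the same data
with two kernel widths.
\end{proposition}

\textbf{The Role of the Two Hypotheses.}
If the diagonals may differ, then $B_j=e^\eta A_j$ gives $d(A,B)=J\eta$, so
(\ref{eq:schur}) is sharp. If the diagonals are exact but complex entries are
allowed, the growth is intermediate.

\begin{proposition}\label{pr:complex}
Let $n\ge2$ and $J\ge2(n-1)$. The least $L$ such that
$d(A,B)\le L\max_jd(A_j,B_j)$ for all complex $n\times n$ correlation matrices
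$A_j,B_j$ satisfies $\sqrt{(n-1)J/2}\le L\le6\sqrt{(n-1)J}$.
\end{proposition}

For $J\ge 2n$, the worst-case amplification is therefore $J$ for PSD matrices,
$\Theta(\sqrt{nJ})$ for complex correlation matrices, and $\Theta(n)$ for real
correlation matrices.

\textbf{Comparison with Eigenvalue Truncation.}
Truncation lowers the diagonal, and these losses do accumulate. With an
unrestricted number of agents, DKPCA needs local rank $\Omega(T)$ to guarantee a
constant approximation ratio, even for one component. Algorithm~\ref{alg} then
needs only $m=\mathcal O(\log T)$.

\begin{proposition}\label{pr:trunc}
Let $D=1$, $2\le D'\le T-3$ and $\delta>0$. There are $J$ and RBF data on which
DKPCA, with $D'$ eigenpairs sent by each agent, returns $\hat V$ with
$\Err(\hat V)/\Opt\ge(T-2)/(D'+1)-\delta$.
\end{proposition}

\section{Conclusion}

We determined, up to a constant factor, how relative errors propagate through a
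Hadamard product of real correlation matrices. Once the number of factors
exceeds the order of the matrices, further factors of the same accuracy cost at
most a constant factor in total. Hence one-shot KPCA with real unit-diagonal
product kernels is possible with a local accuracy and a message size that do not
depend on the number of agents. We leave open the best constant in
(\ref{eq:main}) and a faster way to carry out Step 2.

\section*{Supplemental Materials}

\subsection*{A. The derivative of a Hadamard product}

Throughout this part, $C_1,\dots,C_J$ are $n\times n$ correlation matrices, and
$E_1,\dots,E_J$ are Hermitian matrices with zero diagonal and
$\pm E_j\preceq C_j$. They may be complex unless stated otherwise. For a set $S$
we abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ to $S+i$ and $S-i$.

For a pivot $a\in[n]$, the Schur complement
$R_j^a(p,q)=C_j(p,q)-C_j(p,a)C_j(a,q)$ vanishes in row and column $a$ and
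satisfies $0\preceq R_j^a\preceq C_j$. For $\Lambda\subseteq[J]$, let
$C_\Lambda$ be the Hadamard product of the $C_j$ with $j\in\Lambda$, where
$C_\emptyset=\one\one^\top$. Put
\[
E_\Lambda=\sum_{j\in\Lambda}E_j\circ C_{\Lambda-j},\qquad
N_\Lambda^a=\sum_{j\in\Lambda}R_j^a\circ C_{\Lambda-j}.
\]
Thus $E_\Lambda$ is the derivative of $C_\Lambda$ in the direction $(E_j)$.

Since $\pm E_j\preceq C_j$, we have $E_j=C_j^{1/2}H_jC_j^{1/2}$ for a Hermitian
$H_j$ with $\|H_j\|\le1$. So there are unit vectors $u_{j,p}$ with
$C_j(p,q)=u_{j,p}^*u_{j,q}$ and $E_j(p,q)=u_{j,p}^*H_ju_{j,q}$. Given $a$, choose
orthonormal coordinates in which $u_{j,a}$ is the first basis vector. Because
$E_j(a,a)=0$, we can write
\begin{equation}\label{eq:block}
u_{j,p}=\begin{pmatrix}v_{j,p}\\h_{j,p}\end{pmatrix},\qquad
H_j=\begin{pmatrix}0&b_j^*\\b_j&F_j\end{pmatrix},\qquad
\|b_j\|\le1,\quad\|F_j\|\le1,\qquad R_j^a(p,q)=h_{j,p}^*h_{j,q},
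\end{equation}
where $v_{j,p}$ is a scalar. For real matrices all these objects are real.

The first lemma removes the term $N^a_\Lambda$ from an estimate that holds for
every pivot. Eliminating one index at a time by Schur complements is an idea
that FitzGerald and Horn used for Hadamard powers \cite{fh}.

\begin{lemma}\label{lem:elim}
Let $\alpha_1,\dots,\alpha_J,\beta\ge0$. Suppose that
$\pm E_\Lambda\preceq\alpha_{|\Lambda|}C_\Lambda+\beta N^a_\Lambda$ for every
nonempty $\Lambda\subseteq[J]$ and every $a\in[n]$. Then for $1\le\ell\le J$,
\[
\pm E_{[J]}\preceq\frac J\ell\Big(\sum_{k=0}^{\ell-1}\frac{\alpha_{J-k}}{J-k}
+\beta(n-1)\Big)C_{[J]}.
\]
\end{lemma}

\begin{proof}
Let $\pi_1,\dots,\pi_J$ be a uniformly random ordering of $[J]$, and let
$\Lambda_k=\{\pi_{k+1},\dots,\pi_J\}$. Set $W_0^1=\one\one^\top$ and $W_0^a=0$
for $1<a\le n$. Define recursively
\[
W_{k+1}^a=W_k^a\circ(C_{\pi_{k+1}}-R^a_{\pi_{k+1}})
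+W_k^{a-1}\circ R^{a-1}_{\pi_{k+1}},
\]
where the second term is absent for $a=1$. By induction, $W_k^a$ is PSD, depends
only on $\pi_1,\dots,\pi_k$, and vanishes in rows and columns $1,\dots,a-1$. In
particular $W_k^n\circ R_j^n=0$. Summing the recursion over $a$ therefore gives
$\sum_aW_k^a=C_{[J]\setminus\Lambda_k}$.

Put $Q_k=\sum_a(a-1)W_k^a\circ C_{\Lambda_k}$. Then $Q_0=0$,
$Q_k\preceq(n-1)C_{[J]}$, and
\[
Q_{k+1}-Q_k=\sum\nolimits_aW_k^a\circ R^a_{\pi_{k+1}}\circ C_{\Lambda_{k+1}}.
\]
Given $\pi_1,\dots,\pi_k$, the index $\pi_{k+1}$ is uniform in $\Lambda_k$.
Hence
\[
\EE\sum\nolimits_aW_k^a\circ N^a_{\Lambda_k}=(J-k)\,\EE(Q_{k+1}-Q_k).
\]
We also have
\[
\EE\sum\nolimits_aW_k^a\circ E_{\Lambda_k}
=\EE\sum_{j\in\Lambda_k}E_j\circ C_{[J]-j}=\frac{J-k}{J}E_{[J]}.
\]
Take the Hadamard product of the hypothesis for $(\Lambda_k,a)$ with $W_k^a$.
Sum over $a$, take expectations, and divide by $J-k$. The result is
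\[
\pm\frac1JE_{[J]}\preceq\frac{\alpha_{J-k}}{J-k}C_{[J]}
+\beta\,\EE(Q_{k+1}-Q_k).
\]
Summing over $k=0,\dots,\ell-1$ proves the lemma.
\end{proof}

Next we need an elementary comparison. Let $\psi(x)=x/(1+x)$, with
$\psi(\infty)=1$.

\begin{lemma}\label{lem:gauss}
Let $q\ge q'\ge0$ be quadratic forms in a standard real Gaussian vector, with
means $\mu$ and $\mu'$. Then
\[
\psi(\mu)\le3\,\EE\psi(q),\qquad
\psi(\mu)-\psi(\mu')\le9\,\EE[\psi(q)-\psi(q')].
\]
\end{lemma}

\begin{proof}
Nonnegative forms $q_1,q_2$ with matrices $P_1,P_2$ satisfy
$\EE[q_1q_2]=\tr P_1\tr P_2+2\tr(P_1P_2)\le3\,\EE q_1\,\EE q_2$. Suppose
$\mu>\mu'$. Under the probability measure with density $(q-q')/(\mu-\mu')$, the
means of $q$ and $q'$ are then at most $3\mu$ and $3\mu'$. The function
$1/((1+x)(1+y))$ is convex on $[0,\infty)^2$ and decreasing in each variable. By
Jensen's inequality,
\[
\EE[\psi(q)-\psi(q')]=\EE\frac{q-q'}{(1+q)(1+q')}
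\ge\frac{\mu-\mu'}{(1+3\mu)(1+3\mu')}.
\]
This also holds trivially if $\mu=\mu'$. It gives the second claim, and the case
$q'=0$ gives the first.
\end{proof}

The following lemma is the step that needs real entries.

\begin{lemma}\label{lem:pivot}
If all $C_j$ and $E_j$ are real, then for every $\Lambda\subseteq[J]$ and
$a\in[n]$,
\[
\pm E_\Lambda\preceq(n-1)\,C_\Lambda+9\,N_\Lambda^a.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: normalization.}
We may assume that no entry of any $C_j$ is zero. Otherwise we replace
$(C_j,E_j)$ by $((1-\delta)C_j+\delta\one\one^\top,(1-\delta)E_j)$ and let
$\delta\downarrow0$. In (\ref{eq:block}), put
$z_{j,p}=h_{j,p}/v_{j,p}\in\RR^{n-1}$, so that $z_{j,a}=0$. Divide the $(p,q)$
entries of $C_j$, $E_j$ and $R_j^a$ by $v_{j,p}v_{j,q}$. This applies one and
the same diagonal congruence to $C_\Lambda$, $E_\Lambda$ and $N^a_\Lambda$. It
therefore suffices to prove the inequality for
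\[
C_j(p,q)=1+z_{j,p}^\top z_{j,q},\qquad R_j^a(p,q)=z_{j,p}^\top z_{j,q},\qquad
E_j(p,q)=b_j^\top z_{j,p}+b_j^\top z_{j,q}+z_{j,p}^\top F_jz_{j,q}.
\]
The zero diagonal of $E_j$ now reads
\begin{equation}\label{eq:quad}
2b_j^\top z_{j,p}=-z_{j,p}^\top F_jz_{j,p}\qquad\text{for all }p.
\end{equation}

\emph{Step 2: expansion over subsets.}
Fix $c\in\RR^n$. Let $\xi_i$, $i\in\Lambda$, be independent standard Gaussian
vectors in $\RR^{n-1}$, and define $g_i\in\RR^n$ by
$g_i(p)=\xi_i^\top z_{i,p}$. For $S\subseteq\Lambda$ and
$j\in\Lambda\setminus S$, put
\[
f_S=\sum_pc_p\prod_{i\in S}g_i(p)\in\RR,\qquad
y_{j,S}=\sum_pc_p\,z_{j,p}\prod_{i\in S}g_i(p)\in\RR^{n-1}.
\]
We have $\EE[g_i(p)g_i(q)]=z_{i,p}^\top z_{i,q}$ and
$f_{S+j}=\xi_j^\top y_{j,S}$. Expanding the products gives
\begin{align}
c^\top C_\Lambda c&=\EE\sum_Sf_S^2,\qquad
c^\top N^a_\Lambda c=\EE\sum_j\sum_{S\not\ni j}\|y_{j,S}\|^2
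=\EE\sum_S|S|f_S^2,\label{eq:CN}\\
c^\top E_\Lambda c&=\EE\sum_j\kappa_j,\qquad
\kappa_j=\sum_{S\not\ni j}\big(2f_S\,b_j^\top y_{j,S}
+y_{j,S}^\top F_jy_{j,S}\big).\label{eq:E}
\end{align}

\emph{Step 3: representing one agent through the others.}
In Steps 3 and 4 we fix $j$ and the values of all $\xi_i$, and we drop the
subscript $j$ from $z,y,b,F$. The indices $i,l$ and the sets $S,U$ lie in
$\Lambda-j$.

Let $\mathcal L_S$ be the linear space of pairs $(\theta,t)$, with
$\theta\in\RR$ and $t=(t_i)_{i\in\Lambda-j}$, $t_i\in\RR^{n-1}$, such that
\[
t_i=0\ \text{ for } i\in S,\qquad
\theta z_p=\sum\nolimits_it_i\,g_i(p)\ \text{ for all }p.
\]
Let $(\theta^S,t^S)$ be the Euclidean orthogonal projection of $(1,0)$ onto
$\mathcal L_S$. Since $\mathcal L_{S+l}\subseteq\mathcal L_S$, Pythagoras'
theorem gives
\begin{equation}\label{eq:pyth}
(\theta^S)^2+\|t^S\|^2=\theta^S\in[0,1],\qquad
(\theta^{S+l}-\theta^S)^2+\|t^{S+l}-t^S\|^2=\theta^S-\theta^{S+l}.
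\end{equation}
The definitions of $f$ and $y$ show that
\begin{equation}\label{eq:rep}
\sum_{i\notin S}f_{S+i}\,t_i=\theta\,y_S
\qquad\text{for every }(\theta,t)\in\mathcal L_S.
\end{equation}
By (\ref{eq:quad}),
$2\theta^Sb^\top z_p=-\sum_{i\notin S}g_i(p)(t_i^S)^\top Fz_p$. Multiplying by
$c_p\prod_{l\in S}g_l(p)$ and summing over $p$ gives
$2\theta^Sb^\top y_S=-\sum_{i\notin S}(t_i^S)^\top Fy_{S+i}$. We substitute this
into (\ref{eq:E}) and collect the terms that contain each $y_S$:
\begin{equation}\label{eq:kappa}
\kappa_j=\sum_S\big(2(1-\theta^S)f_S\,b^\top y_S-w_S^\top Fy_S
+y_S^\top Fy_S\big),\qquad w_S=\sum_{i\in S}f_{S-i}\,t_i^{S-i}.
\end{equation}

\emph{Step 4: the size of $w$.}
The next computation is a discrete analogue of the isometry formula for the
Skorokhod integral. Expand $\|w_S\|^2$ over pairs $i,l\in S$, and write
$S=U+i+l$ when $i\ne l$. This gives
\[
\sum_S\|w_S\|^2=\sum_Sf_S^2\|t^S\|^2+\sum_U\Sigma_U,\qquad
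\Sigma_U=\sum_{i,l\notin U}f_{U+i}f_{U+l}\,\langle t_i^{U+l},t_l^{U+i}\rangle.
\]
The terms with $i=l$ may be included in $\Sigma_U$ because $t_i^{U+i}=0$.

Fix $U$, and put $\Delta_{il}=t_i^{U+l}-t_i^U$ and
$\delta_l=\theta^{U+l}-\theta^U$. The inner product in $\Sigma_U$ equals
$\langle t_i^U+\Delta_{il},\,t_l^U+\Delta_{li}\rangle$. By (\ref{eq:rep}),
\[
\sum_{i\notin U}f_{U+i}\,t_i^U=\theta^Uy_U,\qquad
\sum_{i\notin U}f_{U+i}\,\Delta_{il}=\delta_l\,y_U.
\]
Therefore, with $i,l\notin U$ in all sums,
\[
\Sigma_U=(\theta^U)^2\|y_U\|^2
+2\sum_lf_{U+l}\,\delta_l\,\langle y_U,t_l^U\rangle
+\sum_{i,l}\langle f_{U+l}\Delta_{il},\,f_{U+i}\Delta_{li}\rangle.
\]
We apply $2\langle x,x'\rangle\le\|x\|^2+\|x'\|^2$ to the last two terms. The
middle term is at most $\sum_lf_{U+l}^2\delta_l^2+\|t^U\|^2\|y_U\|^2$. The last
is at most $\sum_lf_{U+l}^2\sum_i\|\Delta_{il}\|^2$. With (\ref{eq:pyth}) we
obtain
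\[
\Sigma_U\le\theta^U\|y_U\|^2+\sum_{l\notin U}f_{U+l}^2(\theta^U-\theta^{U+l}).
\]
Since $\|t^S\|^2=\theta^S(1-\theta^S)$, it follows that
\begin{equation}\label{eq:w}
\sum_S\|w_S\|^2\le\sum_S\|y_S\|^2
+\sum_Sf_S^2\Big(\theta^S(1-\theta^S)+\sum_{i\in S}(\theta^{S-i}-\theta^S)\Big).
\end{equation}
As $\|b\|,\|F\|\le1$, each summand of $\kappa_j$ in (\ref{eq:kappa}) has
absolute value at most
\[
\tfrac13(1-\theta^S)^2f_S^2+\tfrac13\|w_S\|^2+(3+\tfrac34+1)\|y_S\|^2.
\]
Inserting (\ref{eq:w}) and restoring the subscript $j$, we get
\begin{equation}\label{eq:perj}
|\kappa_j|\le6\sum_{S\not\ni j}\|y_{j,S}\|^2+\frac13\sum_{S\not\ni j}f_S^2
\Big((1-\theta_j^S)+\sum_{i\in S}(\theta_j^{S-i}-\theta_j^S)\Big).
\end{equation}

\emph{Step 5: summing over the agents.}
We claim that for every $S\subseteq\Lambda$,
\begin{equation}\label{eq:claim}
\sum_{j\notin S}\EE\big[f_S^2(1-\theta_j^S)\big]\le3(n-1)\,\EE f_S^2,\qquad
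\sum_{j\notin S}\EE\big[f_S^2(\theta_j^{S-i}-\theta_j^S)\big]\le9\,\EE f_S^2
\quad(i\in S).
\end{equation}
Let $\Gamma_S=\sum_{l\in\Lambda\setminus S}g_lg_l^\top$. Its rank is at most
$n-1$, because $g_l(a)=0$ for all $l$. For $\rho>0$ and $j\notin S$, put
$q_j^S=g_j^\top(\rho I+\Gamma_{S+j})^{-1}g_j$. The Sherman--Morrison formula
gives $\psi(q_j^S)=g_j^\top(\rho I+\Gamma_S)^{-1}g_j$. Hence
\begin{equation}\label{eq:lev1}
\sum_{j\notin S}\psi(q_j^S)=\tr\psi(\Gamma_S/\rho)\le n-1.
\end{equation}
For $i\in S$ we have $\Gamma_{S-i}\succeq\Gamma_S$, and so
\begin{equation}\label{eq:lev2}
\sum_{j\notin S}\big(\psi(q_j^S)-\psi(q_j^{S-i})\big)
=\tr\psi(\Gamma_S/\rho)-\tr\psi(\Gamma_{S-i}/\rho)+\psi(q_i^{S-i})\le1.
\end{equation}

Now fix $j\notin S$ and condition on all $\xi_l$ with $l\ne j$. This determines
$f_S$, $\theta_j^S$ and $\theta_j^{S-i}$, while $q_j^S\ge q_j^{S-i}\ge0$ are
quadratic forms in $\xi_j$. Let $Z_j$ be the matrix with columns $z_{j,p}$. The
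conditional mean of $q_j^S$ is
\[
\mu_j^S(\rho)=\tr\big(Z_j(\rho I+\Gamma_{S+j})^{-1}Z_j^\top\big).
\]
As $\rho\downarrow0$, this increases to the least value $\mu$ of $\|t\|^2$ among
the solutions of $Z_j=\sum_{l\notin S+j}t_lg_l^\top$, where $\mu=\infty$ if
there is no solution. If $\mu<\infty$, then $\theta_j^S$ minimizes
$(1-\theta)^2+\theta^2\mu$. If $\mu=\infty$, then $\theta_j^S=0$. In both cases
\[
1-\theta_j^S=\psi(\mu)=\lim_{\rho\downarrow0}\psi(\mu_j^S(\rho)).
\]
Apply Lemma~\ref{lem:gauss} conditionally, multiply by $f_S^2$, take
expectations, and sum over $j\notin S$ using (\ref{eq:lev1}) and
(\ref{eq:lev2}). Letting $\rho\downarrow0$ gives (\ref{eq:claim}) by dominated
convergence.

Finally, (\ref{eq:CN}), (\ref{eq:E}), (\ref{eq:perj}) and (\ref{eq:claim}) yield
\[
|c^\top E_\Lambda c|\le6\,c^\top N_\Lambda^ac
+\EE\sum_S\big(n-1+3|S|\big)f_S^2
=(n-1)\,c^\top C_\Lambda c+9\,c^\top N_\Lambda^ac.\qedhere
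\]
\end{proof}

\subsection*{B. Proof of Theorem~\ref{th:main}}

Combine Lemmas~\ref{lem:elim} and~\ref{lem:pivot} with $\ell=\lceil3J/4\rceil$.
Then $J/(J-k)\le4$ for $k<\ell$, and $J/\ell\le4/3$. For real matrices this
gives
\begin{equation}\label{eq:diff}
\pm E_{[J]}\preceq L\,C_{[J]},\qquad L=4(n-1)+12(n-1)=16(n-1).
\end{equation}
We integrate this along the segments $C_j(s)=(1-s)A_j+sB_j$, which consist of
correlation matrices. We may assume $\eta_1>0$, and we put
$\omega=e^{\eta_1}-1$. From
$B_j-A_j\preceq\omega A_j=\omega C_j(s)-\omega s(B_j-A_j)$, and from the same
relation with $A_j$ and $B_j$ exchanged, we get
\[
\pm(B_j-A_j)\preceq\sigma(s)\,C_j(s),\qquad
\sigma(s)=\frac{\omega}{1+\omega\min\{s,1-s\}}.
\]
Apply (\ref{eq:diff}) with $E_j=(B_j-A_j)/\sigma(s)$. For every $c$, the
function $x(s)=c^\top C_{[J]}(s)c$ then satisfies $|x'|\le L\sigma x$.
Gr\"onwall's inequality, in both directions, gives
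\begin{equation}\label{eq:int}
d(A,B)\le L\int_0^1\sigma(s)\,ds=2L\log\frac{1+e^{\eta_1}}2\le2L\eta_1.
\end{equation}
This proves (\ref{eq:main}).

If $J=r$, then (\ref{eq:top}) follows from (\ref{eq:schur}). Otherwise
$n-1\le2r$. By (\ref{eq:main}), the two products of the factors with $j>r$ are
at distance at most $64r\eta_{r+1}\le64(\eta_1+\dots+\eta_r)$. Adding the first
$r$ factors by (\ref{eq:schur}) proves (\ref{eq:top}).

For the converse, let $P(p,q)=\cos(\pi(p-q)/r)$ for $p,q\in[2r]$, and let
$s=1/(1+e^{\eta_1})$. For $j\le r$, put
\[
A_j=(1-s)\one\one^\top+sP,\qquad
B_j=(1-se^{\eta_j})\one\one^\top+se^{\eta_j}P,
\]
and let $A_j=B_j=\one\one^\top$ for $j>r$. These are real correlation matrices.
Comparing coefficients, with $s\le1/(1+e^{\eta_j})$, shows that
$d(A_j,B_j)\le\eta_j$. The vector $c_p=(-1)^p$ has frequency $r$ modulo $2r$. So
the Hadamard powers of $P$ satisfy $c^\top P^{\circ k}c=0$ for $k<r$ and
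$c^\top P^{\circ r}c>0$. Hence
\[
c^\top Bc=e^{\eta_1+\dots+\eta_r}\,c^\top Ac>0.
\]
Repeating an index raises the order from $2r$ to $n$ and preserves all these
relations. \qed

\subsection*{C. Proofs of Theorem~\ref{th:pca} and Corollary~\ref{cor}}

Applying (\ref{eq:main}) to principal submatrices gives
\begin{equation}\label{eq:sparse}
d_n(K,\hat K)\le32(n-1)\max\nolimits_jd_n(K^{(j)},\hat K^{(j)}).
\end{equation}

\emph{Part (a).}
We use the known fact that a projection of corank $D$ is a sum of terms
$cc^\top$ in which $c$ has at most $D+1$ nonzero entries; see
\cite[Lemma~3.4]{luoyang}. Here is a proof by the Cauchy--Binet formula, as in
volume sampling \cite{dw}. Let $U\in\RR^{T\times D}$ have orthonormal columns.
For $S\subseteq[T]$ with $|S|=D+1$, define $c_S$ by letting $c_S^\top x$ be the
minor of $[U\ x]$ on the rows $S$. Then $c_S$ is supported on $S$, and
\[
\sum\nolimits_S(c_S^\top x)^2=\det\big([U\ x]^\top[U\ x]\big)
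=x^\top(I-UU^\top)x.
\]
So $I-UU^\top=\sum_Sc_Sc_S^\top$. By (\ref{eq:sparse}), the quantity
$\tr((I-UU^\top)\hat K)$ is within a factor $e^{\pm32D\eta}$ of $\Err(U)$ for
every $U$. It is minimized at $U=\hat V$. Therefore
$\Err(\hat V)\le e^{64D\eta}\Err(V)$.

\emph{Part (b).}
Let $\Delta=\hat K-K$. By (\ref{eq:sparse}), $\pm\Delta\preceq\zeta K$ on every
principal submatrix of order at most $6D$. This proves (\ref{eq:spec}) if
$T\le6D$. For $T>6D$ we combine column selection with Maurey's sampling
argument. A related reduction from ridge to sparse estimates appears in
\cite{emm}.

Write $K=\Phi^\top\Phi$. Guruswami and Sinop \cite[Thm.~1.1]{gs} show that for
$D\le k\le T$ there are $k$ columns of $\Phi$ such that the orthogonal
projection $\Pi$ onto their span satisfies
$\|(I-\Pi)\Phi\|_F^2\le\frac{k+1}{k+1-D}\Opt$. Take $k=2D-1$, so that this bound
is $2\,\Opt$. Write $\Pi\Phi=\Phi P$, where $P$ has at most $2D-1$ nonzero rows.

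Fix a unit vector $c$. Let $h$ be the average of $2D$ independent vectors, each
equal to $e_p/c_p$ with probability $c_p^2$, and put $x=Pc+(I-P)h$. Then
$\EE x=c$ and $\Phi x=\Pi\Phi c+(I-\Pi)\Phi h$. Computing the variance gives
\[
\EE[x^\top Kx]\le c^\top Kc+\frac{\|(I-\Pi)\Phi\|_F^2}{2D}\le c^\top Kc+\tau.
\]
Let $x'$ be an independent copy of $x$. Their supports together contain fewer
than $6D$ indices, so polarization gives
$|x^\top\Delta x'|\le\frac\zeta2(x^\top Kx+x'^\top Kx')$. Since
$c^\top\Delta c=\EE[x^\top\Delta x']$, we obtain (\ref{eq:spec}).

For (\ref{eq:sin}), let $\gamma=\lambda_D-\lambda_{D+1}$. We may assume
$\zeta(\lambda_D+\tau)\le\gamma/2$, since otherwise the right side exceeds
$\sqrt D$. In particular $\zeta\le1/2$. Let $\hat v$ be a column of $\hat V$
with eigenvalue $\hat\lambda$, and let $G=K+\tau I$. By (\ref{eq:spec}),
\[
\hat\lambda\ge\lambda_D-\gamma/2,\qquad
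\hat v^\top G\hat v\le2(\hat\lambda+\tau),\qquad
\Delta=G^{1/2}HG^{1/2}\ \text{ with }\|H\|\le\zeta.
\]
Applying $I-VV^\top$ to $(\hat\lambda I-K)\hat v=\Delta\hat v$ gives
\[
\|(I-VV^\top)\hat v\|\le
\frac{\zeta\sqrt{\lambda_{D+1}+\tau}\,\sqrt{2(\hat\lambda+\tau)}}
{\hat\lambda-\lambda_{D+1}}\le\frac{2\sqrt2\,\zeta(\lambda_D+\tau)}{\gamma},
\]
because the middle expression is nonincreasing in $\hat\lambda$. Summing squares
over the $D$ columns proves (\ref{eq:sin}). \qed

\emph{Proof of Corollary~\ref{cor}.}
On a fixed subspace of dimension at most $D+1$, the singular values of $G_j$ lie
within $(\sqrt{D+1}+u)/\sqrt m$ of $1$, except with probability at most
$2e^{-u^2/2}$ \cite[Thm.~II.13]{ds}. Take $u^2=2\log(4T^{D+1})$ and
$m=\lceil64(\sqrt{D+1}+u)^2/\eta^2\rceil$. By a union bound, with probability at
least $1/2$ the singular values lie within $\eta/8$ of $1$ on the span of every
$D+1$ columns of $\Phi_j$. The test in Step 1 is then passed. After Step 2, the
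triangle inequality gives $d_{D+1}(K^{(j)},\hat K^{(j)})\le\eta$.
Theorem~\ref{th:pca}(a) applies with $e^{64D\eta}=1+\epsilon$. \qed

\subsection*{D. Proofs for the examples}

The RBF kernel below is $\exp(-\|x-x'\|^2/2)$.

\emph{Proof of Proposition~\ref{pr:rbf}.}
Fix $\eta,t>0$, and put $s=t/J$ and $\delta=J^{-3/2}$. Every agent holds the
points $(\sqrt s\,p,\sqrt\delta\,e_p)\in\RR^{1+n}$, $p\in[n]$. Let $A_j$ be
their kernel matrix. Define $B_j$ in the same way with $s$ and $\delta$
multiplied by $e^\eta$, which is a change of width. As $J\to\infty$,
\[
A_j(p,q)=1-s(p-q)^2/2-\delta\,1_{p\ne q}+\mathcal O(s^2).
\]
Write $c=\alpha\one/n+u$ with $u\perp\one$. Then
\[
c^\top A_jc=\alpha^2+s\Big(\sum\nolimits_pp\,u_p\Big)^2+\delta\|u\|^2
+\mathcal O\big(s\alpha^2+s|\alpha|\|u\|+s^2\|u\|^2\big).
\]
Since $s^2=o(\delta)$, the remainder is $o(\alpha^2+\delta\|u\|^2)$ uniformly in
$c$. The same expansion for $B_j$ shows that $d(A_j,B_j)\le\eta+o(1)$.

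The products converge to $K_t$ and $K_{e^\eta t}$, where
$K_t(p,q)=e^{-t(p-q)^2/2}$. For $c_p=(-1)^p\binom{n-1}{p-1}$ and a standard
Gaussian variable $\xi$,
\[
c^\top K_tc=\EE|1-e^{\mathrm i\sqrt t\,\xi}|^{2(n-1)}
\sim t^{n-1}\,\EE\xi^{2(n-1)}\qquad(t\downarrow0).
\]
Letting $J\to\infty$ and then $t\downarrow0$, we find that
$c^\top Bc/c^\top Ac\to e^{(n-1)\eta}$. \qed

\emph{Proof of Proposition~\ref{pr:complex}.}
For every $s>0$, (\ref{eq:block}) gives $\pm E_j\preceq sC_j+(1+1/s)R_j^a$. So
Lemma~\ref{lem:elim} applies with $\alpha_k=sk$ and $\beta=1+1/s$. Take $\ell=J$
and $s=\sqrt{(n-1)/J}$. This gives (\ref{eq:diff}) with the constant
$n-1+2\sqrt{(n-1)J}\le3\sqrt{(n-1)J}$. The integration in (\ref{eq:int}) then
proves the upper bound.

For the lower bound, let $v_p=e^{\mathrm ihp}$ for $p=0,\dots,n-1$, and let
$C(s)=(1-s)\one\one^\top+svv^*$. Then
\[
c^*C(s)^{\circ J}c=\EE_s|f(X)|^2,\qquad X\sim\mathrm{Bin}(J,s),\quad
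f(x)=\sum\nolimits_pc_pe^{-\mathrm ihpx}.
\]
Also $d(C(\frac12),C(\frac12+\delta))\le-\log(1-2\delta)$ for
$0<\delta<\frac12$. Hence
\[
\EE_{1/2+\delta}|f(X)|^2\le(1-2\delta)^{-L}\,\EE_{1/2}|f(X)|^2.
\]
As $h\to0$, we have $((1-e^{-\mathrm ihx})/(\mathrm ih))^k\to x^k$. So the
inequality extends to every polynomial $f$ of degree at most $n-1$.
Differentiating at $\delta=0$ gives
\[
\EE_{1/2}\big[(2X-J)|f(X)|^2\big]\le L\,\EE_{1/2}|f(X)|^2.
\]
Write $2X-J$ as a sum of $J$ independent uniform signs. Let $\chi_k$ be their
$k$-th elementary symmetric polynomial divided by $\binom Jk^{1/2}$. The
$\chi_k$ are orthonormal, and $\chi_k$ is a polynomial of degree $k$ in $X$.
They satisfy $\EE[(2X-J)\chi_k^2]=0$ and
$\EE[(2X-J)\chi_{k-1}\chi_k]=\sqrt{k(J-k+1)}$. The choice
$f=\chi_{n-2}+\chi_{n-1}$ gives
$L\ge\sqrt{(n-1)(J-n+2)}\ge\sqrt{(n-1)J/2}$. \qed

\emph{Proof of Proposition~\ref{pr:trunc}.}
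Put $k=D'-1$ and $N=T-k-2\ge2$. Every agent holds $N$ copies of the origin, the
unit vectors $e_1,\dots,e_k$, and two copies of a distant point. First place
that point at infinity. Each local matrix then consists of a main block and a
$2\times2$ all-ones block.

The main block is the Gram matrix of $N$ copies of $e_0$ and of the vectors
$\beta e_0+\gamma e_i$, where $e_0,\dots,e_k$ are orthonormal, $\beta=e^{-1/2}$
and $\gamma=\sqrt{1-\beta^2}$. Consider the sum of the outer products of these
vectors. It has the eigenvalue $\gamma^2$ with multiplicity $k-1$, and on the
span of $e_0$ and $k^{-1/2}\sum_{i\ge1}e_i$ it acts as
\[
\begin{pmatrix}N+k\beta^2&\beta\gamma\sqrt k\\
\beta\gamma\sqrt k&\gamma^2\end{pmatrix}.
\]
The smaller eigenvalue $\mu$ of this matrix lies in $(0,\gamma^2)$, and both
coordinates of its eigenvector $(x_0,x_1)$ are nonzero. The local matrix has
rank $D'+1$, so truncation discards exactly the eigenvalue $\mu$. The inner
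products of the discarded direction with the Gram vectors are $x_0$ and
$\beta x_0+\gamma x_1/\sqrt k=\mu x_1/(\gamma\sqrt k)$, and neither is zero.
Hence the truncated main block has all its diagonal entries below $1$. Being
PSD, it has all its entries below $1$ in modulus.

As $J\to\infty$, the main block of $\hat K$ therefore tends to zero, and
$\hat V$ is eventually the normalized indicator of the distant pair. Meanwhile
$K$ tends to $\mathrm{diag}(\one_N\one_N^\top,\,I_k,\,\one_2\one_2^\top)$. Thus
$\Err(\hat V)\to T-2$ and $\Opt\to T-N=D'+1$. Fix a large $J$. The local
truncation and the choice of $\hat V$ both occur at strict spectral gaps. By
continuity, the conclusion persists when the distant point is at a large finite
distance. \qed

\end{document}
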